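# Diversified Ranking on Graphs: A One-Step Viewpoint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tong, He, Wen, Konuru and Lin (KDD 2011) score a set of nodes by twice its personalized PageRank mass minus a pairwise redundancy penalty. Their main theorem says that this score vanishes on the empty set, is monotone, and is submodular. Why should a difference of two sums behave so well?

We give a short answer: the score equals the probability that one step of the stationary PageRank walk starts or ends in the set. This identity is inclusion–exclusion for two events, and the whole theorem follows from it by inclusion of events. The proof invokes no earlier theorem. The identity also gives short proofs that maximizing the score over sets of $k$ nodes is NP-hard, and that their DRAGON algorithm, run with the exact PageRank vector, achieves a $1-1/e$ fraction of the optimum.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications – Data Mining

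**General Terms:** Theory, algorithms

**Keywords:** Diversified ranking, PageRank, submodularity, coverage

## 1. INTRODUCTION

Suppose that we reward a list of conferences for being relevant to an author, and penalize it for every pair of similar conferences. Could one more conference make the list worse? Could it be worth more to a long list than to a short one? For the goodness measure of Tong et al. [15], both answers are no. This *diminishing returns* theorem is the main theorem of their paper, and the guarantee for their ranking algorithm depends on it.

A proof has two things to explain. The first is *monotonicity*: the growing penalty never outweighs the growing reward. The second is *submodularity*: gains shrink as the list grows. The proof in [15] treats them by separate calculations. It expands a first difference, splits it into two parts and bounds each part. It then expands a second difference and cancels double sums.

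We replace these calculations by identifying what the measure counts. Watch a stationary random surfer for one step. The reward counts the step once if it starts in the list and once if it ends there. The penalty removes exactly the steps that were counted twice. What remains is the probability that the step touches the list.

Such hitting probabilities are a classical source of submodular functions (Section 5). Our contribution is to recognize this measure as one of them. Specifically, we give:

- *An identity* that expresses the goodness measure as the probability of one event;
- *A proof* of the full diminishing returns theorem in two displayed lines;
- *Consequences* for optimization, namely NP-hardness and a direct proof of the guarantee for DRAGON, whose proof is omitted in [15].

Section 2 fixes the setting, and Section 3 proves the theorem. Section 4 derives the consequences and compares the available proofs. Sections 5 and 6 contain related work and conclusions. Since the measure and the algorithm are unchanged, we report no experiments.

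## 2. PROBLEM DEFINITIONS

We keep the notation of [15], collected in Table 1.

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $n$, $k$ | number of nodes and budget, $1\le k\le n$ |
| $\mathbf A$, $\mathbf A'$ | nonnegative adjacency matrix with row sums 1, and its transpose |
| $\mathbf p$, $c$ | query probability vector and damping factor, $0<c<1$ |
| $\mathbf r$, $\mathbf B$ | personalized PageRank vector and Google matrix |
| $\mathcal S,\mathcal I,\mathcal J,\mathcal R$ | sets of nodes |

The graph may be directed and weighted, and it may have self-loops. Personalized PageRank [14] and the Google matrix are given by

$$\mathbf r=c\mathbf A'\mathbf r+(1-c)\mathbf p,\qquad \mathbf B(i,j)=c\mathbf A(j,i)+(1-c)\mathbf p(i). \tag{1}$$

We use the same standard facts as [15]: the columns of $\mathbf B$ and the vector $\mathbf r$ are probability vectors, and $\mathbf B\mathbf r=\mathbf r$. Indeed, each column of $\mathbf B$ is a convex combination of probability vectors. So is the unique solution $\mathbf r=(1-c)\sum_{t\ge0}c^t(\mathbf A')^t\mathbf p$ of eq. (1). Since the entries of $\mathbf r$ sum to 1, we get $\mathbf B\mathbf r=c\mathbf A'\mathbf r+(1-c)\mathbf p=\mathbf r$.

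The goodness measure of [15] is

$$f(\mathcal S)=2\sum_{i\in\mathcal S}\mathbf r(i)-\sum_{i,j\in\mathcal S}\mathbf B(i,j)\mathbf r(j), \tag{2}$$

where the second sum is over ordered pairs, including $i=j$. It is the objective of the following problem.

PROBLEM 1. **(Diversified Top-$k$ Ranking.)**

**Given:** *$\mathbf A$, $\mathbf p$, $c$ and $k$;*

**Find:** *a set $\mathcal S$ of $k$ nodes with the largest value of $f(\mathcal S)$.*

## 3. THE GOODNESS MEASURE AS A PROBABILITY

This section defines one random object and uses it to prove the theorem.

### 3.1 The Proposed Viewpoint

Draw a node $Y$ from $\mathbf r$, and move to a node $X$ drawn from column $Y$ of $\mathbf B$. Thus

$$\Pr[X=i,\ Y=j]=\mathbf B(i,j)\mathbf r(j).$$

Let $\mathcal E=\{X,Y\}$, which is a single node if $X=Y$. We say that $\mathcal E$ *meets* a set if it intersects it, and *misses* it otherwise.

### 3.2 Proofs and Analysis

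Informally, the theorem below says that an empty list catches no steps, that a longer list catches every step a shorter one does, and that it therefore leaves fewer steps for new nodes to catch.

THEOREM 1. **Diminishing Returns** ([15, Theorem 1]). *Let $\mathbf B$ be a column-stochastic matrix and $\mathbf r$ a probability vector with $\mathbf B\mathbf r=\mathbf r$, for example those of eq. (1). For all node sets $\mathcal I\subseteq\mathcal J$ and $\mathcal R$, the function $f$ of eq. (2) satisfies:*

*P1: $f(\emptyset)=0$;*

*P2: $f(\mathcal I)\le f(\mathcal J)$;*

*P3: $f(\mathcal I\cup\mathcal R)-f(\mathcal I)\ge f(\mathcal J\cup\mathcal R)-f(\mathcal J)$.*

PROOF. The node $Y$ has distribution $\mathbf r$, and $X$ has distribution $\mathbf B\mathbf r=\mathbf r$. Hence eq. (2) reads

$$f(\mathcal S)=\Pr[X\in\mathcal S]+\Pr[Y\in\mathcal S]-\Pr[X\in\mathcal S\text{ and }Y\in\mathcal S]=\Pr[\mathcal E\text{ meets }\mathcal S]. \tag{3}$$

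This gives P1 and P2. It also gives

$$f(\mathcal S\cup\mathcal R)-f(\mathcal S)=\Pr[\mathcal E\text{ meets }\mathcal R\text{ and misses }\mathcal S], \tag{4}$$

and P3 follows, because $\mathcal E$ misses $\mathcal I$ whenever it misses $\mathcal J$. □

This covers the full statement in [15], which additionally assumes that the graph is irreducible and that $\mathcal R\cap\mathcal J=\emptyset$. The proof also explains the coefficient 2 in eq. (2): a step has two ends.

## 4. CONSEQUENCES FOR THE ALGORITHM

We now apply eqs. (3) and (4) to Problem 1. Nothing in this section is needed for Theorem 1.

### 4.1 Challenges

Give each set $T$ of one or two nodes the weight $\Pr[\mathcal E=T]$, and regard it as a loop or an edge. By eq. (3), Problem 1 asks for $k$ nodes that touch the largest total weight. It is therefore a special case of *weighted maximum $k$-vertex cover*.

The discussion of hardness in [15] appeals to the hardness of submodular maximization in general. The covering form gives a reduction for this particular objective.

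LEMMA 1. **Hardness.** *For every fixed $c\in(0,1)$, Problem 1 with $k$ part of the input is NP-hard, even for connected, undirected, unweighted graphs and single-node queries.*

PROOF. It is NP-complete to decide whether a nonempty simple graph $G$ has a vertex cover of $\ell$ nodes, where $\ell$ is at most its number of nodes [7]. Add a node $q$ adjacent to every node of $G$. Let $\mathbf A$ be the row-normalized adjacency matrix of the enlarged graph, and set $\mathbf p(q)=1$ and $k=\ell+1$.

By eq. (1), $\mathbf r(q)\ge1-c>0$, and $\mathbf r(j)\ge c\mathbf A(q,j)\mathbf r(q)>0$ for $j\ne q$. Also, $\mathbf B(i,j)>0$ exactly when $i$ and $j$ are adjacent or $i=q$. So the values that $\mathcal E$ takes with positive probability are $\{q\}$ and the edges of the enlarged graph.

By eq. (3), $f(\mathcal S)\le1$, with equality exactly when $q\in\mathcal S$ and $\mathcal S\setminus\{q\}$ is a vertex cover of $G$. Thus an optimal $k$-set has this form if and only if $G$ has a vertex cover of $\ell$ nodes. □

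### 4.2 The DRAGON Algorithm

Algorithm 1 is the method of [15], written in terms of $\mathbf B$. An implementation obtains the needed entries from eq. (1) and does not store $\mathbf B$.

**Algorithm 1: DRAGON [15]**

1. Compute $\mathbf r$. Set $\mathcal S=\emptyset$ and $\mathbf u=\mathbf v=\mathbf 0$.
2. Repeat $k$ times:
   - For each $x\notin\mathcal S$, let $\mathbf s(x)=(2-\mathbf B(x,x))\mathbf r(x)-\mathbf u(x)\mathbf r(x)-\mathbf v(x)$.
   - Choose $i\notin\mathcal S$ with the largest $\mathbf s(i)$, and insert it into $\mathcal S$.
   - For each $x$, add $\mathbf B(i,x)$ to $\mathbf u(x)$ and add $\mathbf B(x,i)\mathbf r(i)$ to $\mathbf v(x)$.
3. Output $\mathcal S$.

### 4.3 Proofs and Analysis

**Optimality.** Each term of the score $\mathbf s(x)$ is a probability. Once these terms are identified, the classical greedy argument of Nemhauser, Wolsey and Fisher [13] becomes a union bound.

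LEMMA 2. **Guarantee for DRAGON** (stated in [15, Lemma 1]). *Let $\mathcal S^*$ be optimal for Problem 1. With the exact vector $\mathbf r$, Algorithm 1 outputs a set of value at least $(1-1/e)f(\mathcal S^*)$.*

PROOF. Consider the start of an iteration, and let $x\notin\mathcal S$. The three terms of $\mathbf s(x)$ are

$$\begin{aligned}
(2-\mathbf B(x,x))\mathbf r(x)&=f(\{x\})=\Pr[x\in\mathcal E],\\
\mathbf u(x)\mathbf r(x)&=\Pr[Y=x,\ X\in\mathcal S],\\
\mathbf v(x)&=\Pr[X=x,\ Y\in\mathcal S].
\end{aligned}$$

Since $x\notin\mathcal S$, the last two events partition the event that $\mathcal E$ contains $x$ and meets $\mathcal S$. By eq. (4),

$$\mathbf s(x)=\Pr[\mathcal E\text{ contains }x\text{ and misses }\mathcal S]=f(\mathcal S\cup\{x\})-f(\mathcal S).$$

For the chosen node $i$, P2, eq. (4) and the union bound give

$$f(\mathcal S^*)-f(\mathcal S)\le\Pr[\mathcal E\text{ meets }\mathcal S^*\text{ and misses }\mathcal S]\le\sum_{x\in\mathcal S^*\setminus\mathcal S}\mathbf s(x)\le k\,\mathbf s(i).$$

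So the iteration replaces the gap $\Delta=f(\mathcal S^*)-f(\mathcal S)$ by $\Delta-\mathbf s(i)\le(1-1/k)\Delta$. The gap starts at $f(\mathcal S^*)$, so its final value is at most $(1-1/k)^kf(\mathcal S^*)\le f(\mathcal S^*)/e$. □

**Other Algorithms.** Manurangsi [12, Corollary 3] gives a polynomial-time 0.92-approximation for maximum $k$-vertex cover with nonnegative edge weights and self-loops. For rational inputs, the weights of Section 4.1 can be computed exactly in polynomial time by solving eq. (1), so his guarantee carries over to Problem 1. His method uses semidefinite programming and randomized rounding, and it does not offer the scalability of DRAGON.

### 4.4 Discussion - Comparisons

We know of three other routes to Theorem 1, summarized in Table 2. Write $\mathbf W(i,j)=\mathbf B(i,j)\mathbf r(j)$. Every route, including ours, uses that $\mathbf W$ is nonnegative and that its row sums and column sums are both given by $\mathbf r$. They differ in what remains to be done.

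The first route is the calculation in [15], described in Section 1.

The second is the usual way of shortening such a calculation, which is to add one node at a time. For $x\notin\mathcal S$ one derives

$$f(\mathcal S\cup\{x\})-f(\mathcal S)=2\mathbf r(x)-\mathbf W(x,x)-\sum_{j\in\mathcal S}\bigl(\mathbf W(x,j)+\mathbf W(j,x)\bigr).$$

This is non-increasing in $\mathcal S$. One must still bound a partial row sum and a partial column sum, accounting for the diagonal entry, and then telescope to obtain P2 and P3 for sets.

The third route replaces $\mathbf W$ by $\mathbf M=(\mathbf W+\mathbf W')/2$. Then $f$ is the case $\lambda=2$ of the *generalized graph cut* function

$$\lambda\sum_{i=1}^n\sum_{j\in\mathcal S}\mathbf M(i,j)-\sum_{i,j\in\mathcal S}\mathbf M(i,j),$$

which is known to be monotone and submodular for symmetric nonnegative $\mathbf M$ and $\lambda\ge2$ (see [6]). That fact contains the substance of Theorem 1, so a self-contained proof along this route must also prove it.

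**Table 2: Work remaining after the row and column sums of $\mathbf W$ are known**

| Route | Preparation | P2 | P3 |
|---|---|---|---|
| Tong et al. [15] | expand a set difference | split it and bound both parts | expand a second difference |
| One node at a time | expand a one-node gain | two bounds, then telescope | compare gains, then telescope |
| Graph cut | symmetrize | prove it for graph cuts | prove it for graph cuts |
| This paper | inclusion–exclusion | inclusion of events | inclusion of events |

Our proof rearranges no sums, needs no induction or symmetrization, and has no special case for diagonal entries.

## 5. RELATED WORK

The relevant literature falls into three groups: diversified ranking, graph cut and coverage functions, and hitting probabilities.

**Diversified Ranking.** The measure, the statements of Theorem 1 and Lemma 2, and DRAGON are due to Tong et al. [15]. He et al. [5] establish diminishing returns and NP-hardness for a related objective built from general relevance and similarity functions. Küçüktunç et al. [9] adapt the measure, in its reward-minus-penalty form, to citation graphs. Li and Yu [10] obtain diversity from a different objective, based on neighborhood expansion.

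**Graph Cut and Coverage Functions.** The closest known facts concern undirected graphs. The total weight of the edges incident to a node set is a standard monotone submodular function, and Bilmes [2] records its relation to the cut function. Eq. (3) is the directed, stationary counterpart of the familiar count "incident edges equal the degree sum minus the internal edges". We are not aware of an earlier proof of the theorem of [15] through this identity, although the identity is elementary and may have been noticed before.

**Hitting Probabilities.** That the hitting probability of a random set is monotone and submodular goes back at least to Choquet [4]. The passage from eq. (3) to P1–P3 is the standard proof of that fact. Kempe, Kleinberg and Tardos [8] made averaging over random coverage functions a basic tool in data mining. For random walks, Li et al. [11] prove submodularity of the expected number of starting nodes whose bounded-length walk hits a set. Boyd et al. [3] compare marginal gains by inclusion of events, and Allagan et al. [1] argue path by path for discounted hitting. The objectives in these papers come from diffusion or hitting models, whereas eq. (2) was introduced as a trade-off between relevance and redundancy.

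## 6. CONCLUSION

The goodness measure of Tong et al. is the probability that one stationary PageRank step touches the chosen set (eq. (3)). This identity (1) proves their diminishing returns theorem in full (Theorem 1); (2) shows that the ranking problem is an NP-hard case of maximum $k$-vertex cover (Lemma 1); and (3) interprets the scores of DRAGON and proves its guarantee (Lemma 2).
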